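# One Sliver Suffices: Recovering Junction Angles Without Derivatives

Claude

*Autonomous unpublished manuscript*

```
image                   . . . c c c c c c c . . .
fit with cut t    |------- a -------|------- b -------|
fit with cut t'   |--------- a ---------|----- b -----|
                                    t   t'
```

*Figure 1. A cut inside a region of color $c$ can slide at no cost in favor of whichever fitted color is closer to $c$. If the cut was optimal, then $a$ and $b$ must still be the means of their wedges afterwards, which forces $a=b=c$.*

## Abstract

We give a short proof of the theorem of Verbin and Zickler that one pass of coordinate descent finds globally optimal angles for a noiseless junction with known vertex. The proof uses a single comparison, in which a thin sliver passes from one wedge to its neighbor, and a single property of squared error, that the mean is the unique best constant fit. It needs no derivatives, no convexity, and no formula for the loss as a function of an angle. It covers any number of wedges and channels, any vertex position, any initialization, and any rule for breaking ties.

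## 1. Introduction

The field of junctions [1] describes an image by fitting $M$ uniformly colored wedges around a vertex in each small patch. Even when the vertex is known, fitting the angles is a non-convex problem. Nevertheless, Theorem 1 of [1] says that without noise it is enough to optimize each angle once, in turn.

The original proof studies the shape of the loss along one angle. It establishes a Leibniz formula, differentiates the loss twice, differentiates the optimal colors, and combines the results to find the sign of the second derivative at a critical point. Two matters are left implicit. The second derivative can vanish, as it does when the moving angle splits a wedge that is already uniform. One must also show that successive updates find *different* true angles.

We replace the computation with the comparison in Figure 1, and we use that comparison twice. The first use shows that an optimal update which misses the unclaimed true angles gains nothing. But if the best position gains nothing, then *every* position is best. The comparison then applies almost everywhere, and it says that the fit is already exact. This also settles both implicit matters.

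Section 3 describes the model, and Section 4 contains the whole proof. Section 5 gives extensions to pixels and to another likelihood. Section 6 shows that the assumption of constant wedge colors cannot be dropped.

## 2. Related Work

**Greedy splitting.** Updating one angle is a step of binary segmentation [2] on a circle. The fact that a best split of a noiseless step signal lies at a jump goes back to Venkatraman [3], and it has counterparts for decision trees [4, 5]. Our Lemma 2 is a circular, vector-valued form of this known fact. Our contribution is its proof and the resulting proof of the theorem.

**Convexity.** The shortest earlier route we know uses convexity of the gain of a split between consecutive jumps [6; 7, Proposition 3]. Relatedly, the gain is piecewise linear when the fit is held fixed [7, Proposition 4]. To obtain the theorem this way, one proves convexity, deals with intervals where it is not strict, and shows that some split has positive gain. Another close result is Lemma 1 of Romano et al. [8], which builds on earlier convex-hull pruning rules. It discards splits lying strictly inside the hull of the cumulative-sum path, but a split within a constant run can lie on an edge of that hull. In our proof, one comparison gives the location of the best split, the treatment of ties, and the positive gain.

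**Quantization.** Reassigning data with the centers fixed and then refitting the centers is Lloyd's idea [9]. It is the standard way to see that an optimal quantizer has no mass tied between two centers [10], and similar boundary shifts have been used for change points [11]. Lemma 1 adapts this classical argument. The step we have not seen elsewhere is its second use, at all positions at once, in Lemma 2.

## 3. Junction Model

Fix a square patch $\Omega$ and a vertex, which may lie anywhere in the plane. Angles $\boldsymbol\phi=(\phi^{(1)},\dots,\phi^{(M)})$, taken in cyclic order, divide $\Omega$ into wedges $W_1,\dots,W_M$. Wedges may be empty, and if all angles coincide then one wedge is the whole patch. A *noiseless junction* is an image $I\colon\Omega\to\mathbb R^K$ that is constant on the wedges of some $M$ *true angles*. This is the constant color model in which [1] states and proves its guarantee.

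### 3.1. Patch Likelihood

As in [1], the colors are refitted for each choice of angles. Up to a positive factor, the negative log-likelihood is

$$
\ell(\boldsymbol\phi)=\sum_{j=1}^M\ \min_{c\in\mathbb R^K}\int_{W_j}\|I(\mathbf x)-c\|^2\,d\mathbf x .
$$

On a set of positive measure, the unique minimizing color is the mean.

### 3.2. Cuts on a Circle

We label each angle by the fraction of the patch's area swept out on the way to it from angle $0$. The labels cover the circle $\mathbb T=\mathbb R/\mathbb Z$ in cyclic order, and sectors that miss the patch shrink to points. Wedges become arcs, areas become lengths, and $I$ becomes a step function $f$ on $\mathbb T$ whose set of jumps $J$ has at most $M$ elements.

A nonempty finite set $S\subset\mathbb T$ of *cuts* divides the circle into arcs. Let $E(S)$ be the integrated squared error of fitting $f$ by its mean on each arc. Then $\ell(\boldsymbol\phi)=|\Omega|\,E(S)$, where $S$ is the set of labels of $\boldsymbol\phi$. Adding a cut never increases $E$, and $E(S)=0$ whenever $J\subseteq S$.

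We call $t$ a *best cut for $S$* if it minimizes $E(S\cup\{t\})$ over $\mathbb T$. Best cuts exist by continuity: moving $t$ a distance $\delta$ changes the error by at most $\delta$ times the squared diameter of the set of colors.

## 4. Analysis

The procedure of [1] is the following.

> **Algorithm 1.** Set all $M$ angles to $0$. For $j=1,\dots,M$, replace $\phi^{(j)}$ by a value that minimizes $\ell$ while the other angles are held fixed.

**Theorem 1** (Verbin and Zickler). *For a noiseless junction with known vertex, Algorithm 1 returns globally optimal angles, that is, angles with $\ell(\boldsymbol\phi)=0$.*

In particular, the output contains every true angle whose ray crosses the interior of the patch and separates two different colors, since omitting one would leave a positive error. The proof allows arbitrary tie-breaking and never uses the initial values. We start with the comparison in Figure 1.

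**Lemma 1.** *If $t\notin S\cup J$ is a best cut for $S$, then both arcs of $S\cup\{t\}$ that meet at $t$ have mean $f(t)$.*

*Proof.* Near $t$, the function $f$ has a constant value $c$. Call the two means $a$ and $b$, named so that $\|c-a\|\le\|c-b\|$. Move the cut slightly, to $t'$, so that a sliver of color $c$ passes from the arc fitted by $b$ to the arc fitted by $a$. Keep all fitted colors unchanged.

The error does not increase, so it is at most $E(S\cup\{t\})\le E(S\cup\{t'\})$. The old colors are therefore optimal for the new arcs, so $a$ and $b$ are still their means. But adding or removing a sliver of color $c$ leaves a mean unchanged only if that mean is $c$. Hence $a=b=c$. ∎

**Lemma 2.** *If $E(S)>0$, then every best cut for $S$ lies in $J\setminus S$.*

*Proof.* Let $t$ be a best cut outside $J\setminus S$. Either $t\in S$, or Lemma 1 gives equal means on the two sides of $t$. In both cases $E(S\cup\{t\})=E(S)$.

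Since no cut increases the error, every point of $\mathbb T$ is then a best cut. By Lemma 1, at every $u\notin S\cup J$ the value $f(u)$ equals the mean of the arc of $S$ containing $u$. So $E(S)=0$. ∎

*Proof of Theorem 1.* If $M=1$, the image is constant and there is nothing to prove. Otherwise each update chooses a best cut $t$ for the set $S$ of the other cuts. No update increases the loss, because the current angle is one of the candidates.

Suppose the final loss is positive. Then $E(S)\ge E(S\cup\{t\})>0$ at every update, so by Lemma 2 each cut moves to a jump that no other cut occupies. Each cut is updated only once, so the final cuts are $M$ distinct jumps. As $|J|\le M$, they make up all of $J$. The loss is then zero, a contradiction. ∎

## 5. Extensions

**Restricted search.** Theorem 1 still holds if the updates search only a nonempty set $G\subseteq\mathbb T$ that contains $J$. Indeed, $G$ always contains a best cut, by Lemma 2 if $E(S)>0$ and trivially otherwise. Every minimizer over $G$ is therefore a best cut.

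**Pixels.** Replace the integrals by sums over pixel centers other than the vertex, using half-open wedges. Label each angle by the fraction of pixels swept out, so that each direction containing pixels occupies an arc of proportional length. The labels form a finite set $G\supseteq J$, and the previous paragraph proves the theorem in this setting.

**Poisson likelihood.** For positive scalar intensities, replace squared error by $d(y,c)=y\log(y/c)-y+c$. This is nonnegative and vanishes only when $y=c$. As for other Bregman divergences [12], the mean $m$ of an arc $A$ is the unique best color, because

$$
\int_A d(f,c)=\int_A d(f,m)+|A|\,d(m,c).
$$

The proof goes through with the means in Lemma 1 named so that $d(c,a)\le d(c,b)$.

## 6. Limitations

Like the original theorem, our result says nothing about noise or an unknown vertex. It also does not extend to the linear color model that [1] offers as an option, because there the statement is false. Binary segmentation is known to fail for piecewise-linear signals [13], and the following example shows the same for junctions.

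Take $\Omega=[-1,1]^2$, the vertex at the origin, and $M=2$. Let $I=y$ on $W=\{|y|<-x/3\}$ and $I=0$ elsewhere, and put $N=\int_\Omega I^2$. With linear colors the true angles have zero error. Consider the first update, during which the other angle is $0$.

- Choosing $\pi$ gives two halves of area $2$, on which $I$ has integrals $\pm1/54$. Constant colors alone achieve error $N-1/2916$.
- Choosing a true angle gives a wedge $B$ that contains $W$ and the whole upper or lower half of $\Omega$. For $p=p_0+p_1x+p_2y$ we have $\int_B Ip=p_2/162$, and integrating over that half gives $\int_Bp^2\ge p_2^2/6$. The error is therefore at least $N-p_2/81+p_2^2/6\ge N-1/4374$.

So the first update selects neither true angle. After the second update, some wedge still contains a discontinuity of $I$, and the error is positive.

## References

[1] D. Verbin and T. Zickler. Field of junctions: Extracting boundary structure at low SNR. *ICCV*, 2021. arXiv:2011.13866.

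[2] L. Yu. Vostrikova. Detecting "disorder" in multidimensional random processes. *Soviet Mathematics Doklady*, 24, 1981.

[3] E. S. Venkatraman. *Consistency results in multiple change-point problems.* PhD thesis, Stanford University, 1992.

[4] U. M. Fayyad and K. B. Irani. On the handling of continuous-valued attributes in decision tree generation. *Machine Learning*, 8, 1992.

[5] T. Elomaa and J. Rousu. Generalizing boundary points. *AAAI*, 2000.

[6] S. Kovács, H. Li, L. Haubner, A. Munk, and P. Bühlmann. Optimistic search: Change point estimation for large-scale data via adaptive logarithmic queries. arXiv:2010.10194.

[7] M. Londschien, P. Bühlmann, and S. Kovács. Random forests for change point detection. *JMLR*, 24, 2023. arXiv:2205.04997.

[8] G. Romano, A. Liehrmann, P. Fearnhead, and G. Rigaill. Papillon: Pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762, 2026.

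[9] S. P. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28, 1982.

[10] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.

[11] J. Ding, Y. Xiang, L. Shen, and V. Tarokh. Multiple change point analysis: Fast implementation and strong consistency. arXiv:1605.00346.

[12] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *JMLR*, 6, 2005.

[13] R. Baranowski, Y. Chen, and P. Fryzlewicz. Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society, Series B*, 81, 2019.
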